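# The leading constant in the space complexity of one-pass Las Vegas compression, and the cost of determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor of $1+o(1)$, the memory with which a one-pass Las Vegas algorithm can store every $n$-ary string $S$ in $(\lambda H_\ell(S)+\mu)|S|+g$ expected bits, where $H_\ell(S)$ is the $\ell$th-order empirical entropy and $g$ does not depend on $S$. Let $\ell\ge0$ and $\lambda>1$ be constants, let $n\to\infty$, and suppose $\omega(1/\log n)\le\mu\le(1-\Omega(1))\log n$. Then $(1+o(1))F$ bits are necessary and sufficient, where
$$F=\frac{\lambda}{e\ln 2}\,n^\ell\left(\frac{n}{2^\mu}\right)^{1/\lambda}.$$
The same holds for deterministic one-pass decompression. Deterministic compression needs more: at least $\bigl(\frac e\lambda\Gamma(\lambda+1)^{1/\lambda}-o(1)\bigr)F$ bits, or about $1.92F$ when $\lambda=2$. It is possible with $\bigl(1+O(\log^2(2\lambda)/\lambda)\bigr)F$ bits.

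## 1 Introduction

A compressor that reads its input only once must keep in memory whatever it wants to know about the past. Over a large alphabet, full statistics for every context quickly become too expensive, so the compressor has to trade the length of its output against the size of its model. In this paper we find the leading constant in that trade-off for algorithms that toss coins but never err, and prove that deterministic algorithms cannot attain it.

In 2006 Gagie [7] asked how small the *footprint*, or memory consumption, of a one-pass algorithm can be if it is to use $O(H_\ell(S))+o(\log n)$ bits per character on every long $n$-ary string $S$. By truncating the lists in move-to-front compression [1], he showed that $O(n^{\ell+1/\lambda}\log n)$ bits of memory suffice for $\lambda H_\ell(S)+O(\log\log n)$ bits per character. He also proved a lower bound of $\Omega(n^\ell\log n)$. The exponent $1/\lambda$ had already appeared in his work on storing distributions and Markov processes [5, 6].

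In 2007 Gagie and Manzini [10] (see also [8, Chapter 5]) showed that this exponent is the right one. For constants $\lambda\ge1$ and $\mu>0$, they achieved $\lambda H_\ell(S)+\mu$ bits per character with $O(n^{\ell+1/\lambda}\log^2n)$ bits of memory. They also proved that, for any constant $\epsilon>0$, $O(n^{\ell+1/\lambda-\epsilon})$ bits suffice neither for compression nor for decompression. These are the closest bounds we know of, and they differ by a factor of $n^\epsilon\log^2n$. Gagie, Karpinski and Nekrich [9] later gave a similar upper bound for fast adaptive prefix coding. For binary strings, Meron and Feder [13] compared deterministic and randomized finite-state coders as the redundancy tends to zero.

We keep Gagie and Manzini's benchmark. A *$(\lambda,\mu)$-compressor* is a lossless one-pass algorithm that stores every $n$-ary string $S$ in at most
$$(\lambda H_\ell(S)+\mu)|S|+g \tag{1}$$
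bits, for some $g$ independent of $S$. If it is *Las Vegas*, then it may toss coins. It must still always be lossless and always respect its memory bound, but (1) bounds the expected length for each fixed $S$.

Throughout, $\log$ means $\log_2$, the integer $\ell\ge0$ and the real $\lambda>1$ are constants, and $n$ is sufficiently large. We assume that $\mu=\mu(n)$ satisfies $\mu\log n\to\infty$ and $\mu\le(1-\epsilon)\log n$ for some constant $\epsilon>0$. We write
$$N=\left(\frac n{2^\mu}\right)^{1/\lambda}\qquad\text{and}\qquad F=\frac{\lambda}{e\ln2}\,n^\ell N .$$
After reviewing definitions in Section 2, we prove the following bounds on footprints in Sections 3 and 4. Here $c_0$ is an absolute constant.

| | necessary | sufficient |
|---|---|---|
| Las Vegas compression | $(1-o(1))F$ | $(1+o(1))F$ |
| deterministic decompression | $(1-o(1))F$ | $(1+o(1))F$ |
| deterministic compression | $\bigl(\frac e\lambda\Gamma(\lambda+1)^{1/\lambda}-o(1)\bigr)F$ | $\bigl(1+c_0\frac{\log^2(2\lambda)}{\lambda}\bigr)F$ |

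By Stirling's formula, $\frac e\lambda\Gamma(\lambda+1)^{1/\lambda}>(2\pi\lambda)^{1/(2\lambda)}$. Determinism therefore costs a constant factor greater than 1 for every $\lambda>1$. For large $\lambda$ that factor lies between $1+\Omega(\log\lambda/\lambda)$ and $1+O(\log^2\lambda/\lambda)$. We do not determine it exactly, we do not treat $\lambda=1$, and we make no attempt to optimize running time.

## 2 Empirical entropy and footprints

If character $x$ occurs $\#_x(S)$ times in $S=s_1\cdots s_{|S|}$, then
$$|S|H_0(S)=\sum_{x\in S}\#_x(S)\log\frac{|S|}{\#_x(S)} .$$
A *context* is an $\ell$-tuple $\alpha$, and $S_\alpha$ is the subsequence of characters immediately preceded by $\alpha$ in $S$. The $\ell$th-order empirical entropy is defined by $|S|H_\ell(S)=\sum_\alpha|S_\alpha|H_0(S_\alpha)$; see Manzini [11]. When $\ell=0$, the only context is the empty one.

We use three standard facts (see, e.g., [3]). First, if $P\ge0$ and $\sum_xP(x\mid\alpha)\le1$ for every $\alpha$, then Gibbs' inequality gives
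$$|S|H_\ell(S)\le\sum_{i>\ell}\log\frac1{P(s_i\mid s_{i-\ell}\cdots s_{i-1})} . \tag{2}$$
In particular, if we cut $S$ into pieces $U$, then $\sum_U|U|H_0(U)\le|S|H_0(S)$. Second, if $c_t$ is the number of occurrences of $s_t$ in $s_1\cdots s_t$, then
$$\sum_t\log\frac t{c_t}=\log\frac{|S|!}{\prod_x\#_x(S)!}\le|S|H_0(S) . \tag{3}$$
Third, any nonempty set $\mathcal B$ of at most $X$ binary strings satisfies
$$\sum_{B\in\mathcal B}2^{-|B|}\le\log X+1 , \tag{4}$$
because the sum is largest for the shortest strings and each length contributes at most 1.

In our upper bounds, the footprint includes all working space. The algorithms are given a few $O(\log n)$-bit integer parameters that depend on $n$, $\lambda$ and $\mu$. In our lower bounds, we assume only that a compressor with footprint $M$ is in one of at most $2^M$ states between consecutive input characters. On reading a character it may print bits and change state, and it may print more bits when the input ends.

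A *$(\lambda,\mu)$-decompressor* is a deterministic algorithm that reads a binary string once from left to right and prints characters one at a time, such that every $S$ is its output on some input of length at most (1). It does not matter how that input is found. If its footprint is $M$, then it is in one of at most $2^M$ states at the start and after printing each character.

## 3 Upper bounds on footprints

Both of our algorithms use about $m$ bits per context to save about $mv$ bits, compared with plain binary, on a character whose relative frequency $v$ is small. This is enough because $y\ge\ln(ey)$ for $y>0$, so for all positive $v$ and $X$,
$$m\ge\frac{\lambda X}{e\ln2}\quad\text{implies}\quad mv\ge\lambda\log(Xv) . \tag{5}$$
With $X=N$, this says that $\log n-mv\le\lambda\log(1/v)+\mu$. Very frequent characters need different treatment, for which both algorithms use a small table maintained as by Misra and Gries [14]. We describe that common part first.

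Let $\delta=1/\lceil\log n\rceil$, $\kappa=\lceil2^{\sqrt{\log n}}\rceil$ and $K=\kappa^2$. Notice that $K\log n=o(N)$. In this section it is enough to achieve $\mu+O(\delta)$ in place of $\mu$, uniformly for $0\le\mu\le(1-\epsilon)\log n$. We can then run the algorithm with $\mu$ lowered by $O(\delta)$, which changes $N$ by a factor of $1+o(1)$.

A *summary* is a data structure into which characters are inserted one at a time. We write $L$ for the number of insertions so far and $r(x)$ for the number of insertions of $x$; the values $r(x)$ need not be stored. The summary provides numbers $R(x)\ge1/(2n)$ with $\sum_xR(x)\le1$. For $\mu-O(1)\le\nu\le\mu$, we call it *$\nu$-accurate* if
$$\mathbb E\log\frac1{R(x)}\le\lambda\log\frac L{r(x)}+\nu+O(\delta)\qquad\text{whenever }1\le r(x)\le L/K .$$
We put $N_1=(2n/2^\nu)^{1/\lambda}=\Theta(N)$.

Each context $\alpha$ has its own summary and its own table of counters $a(x)$, of which only the positive ones are stored. We cut $S_\alpha$ into *epochs* of at most $n^2$ characters, at places that do not depend on any coin tosses, and empty both structures at the start of each epoch. At step $t$ of an epoch we encode its $t$th character using the probabilities
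$$Q(x)=\frac{a(x)+(L+1)R(x)}t ,$$
and then increment that character's counter. If $K$ counters are now positive, we decrement all of them and insert those $K$ characters into the summary.

Before step $t$ we have $L+\sum_xa(x)=t-1$, so $\sum_xQ(x)\le1$. Insertions come in groups of $K$ distinct characters, so between steps $r(x)\le L/K$ for every $x$. The *cost* of a step that reads $x$ is $\log(1/Q(x))$.

**Lemma 1.** *Suppose an epoch $U$ contains $D^*$ distinct characters and causes $L^*$ insertions, and the summary is $\nu$-accurate at the start of each step. Then the expected total cost of $U$ is at most*
$$\bigl(\lambda H_0(U)+\mu+O(\delta)\bigr)|U|+\lambda E-(1-o(1))(\mu-\nu)L^*-\lambda\max(0,D^*-K-2N_1),$$
*where $E=2N_1\log\bigl(e+\frac{eL^*}{2N_1}\bigr)+o(N)$.*

*Proof.* Suppose step $t$ reads $x$. Let $a=a(x)$ and $r=r(x)$ just before the step, let $c=a+r+1$ and let $h=\log(t/c)$. Then $c$ counts the occurrences of $x$ up to and including this step, so by (3) the values $h$ sum to at most $|U|H_0(U)$. Call the step *light* if $c<t/\kappa$ and *heavy* otherwise.

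Since $L+1\le t$, the cost is at most $\lambda\log\frac t{L+1}+\log\frac1{R(x)}$. Since $\log(2n)=\lambda\log N_1+\nu$, this is at most
$$\lambda h+\nu+\lambda\log\frac{N_1c}{L+1} . \tag{6}$$
If $r\ge1$ then, by accuracy, the expected cost is also at most
$$\lambda h+\nu+\lambda\log\frac cr+O(\delta) . \tag{7}$$

*Light steps with $a\ge1$.* If $a\ge\delta c$, then the cost is at most $h+\log(1/\delta)\le\lambda h+\nu$, because $h>\sqrt{\log n}$. Otherwise $a+1\le2a<2\delta c$, so $r>(1-2\delta)c$ and (7) applies. Either way, the expected cost is at most $\lambda h+\nu+O(\delta)$.

*Heavy steps with $a\ge1$.* If $t\ge K$, then $r+1\le2t/K\le2c/\kappa$, so the cost is at most $\log(t/a)\le h+O(\delta)$. If $t<K$, then $r=0$ and $a\ge c/2$, so the cost is at most $h+1$. These extra bits total less than $K=o(N)$.

*Steps with $a=0$.* The expected cost is at most
$$\lambda h+\nu+O(\delta)+\lambda\log\left(1+\frac{2N_1}{L+1}\right).$$
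This follows from (6) if $r=0$ or $c\le(L+1)/N_1$. Otherwise it follows from (7), since $c/r\le1+2/c$. Each such step makes a new counter positive, so at most $K$ of them occur for each value $L=0,K,2K,\ldots,L^*$. Hence the logarithms in the last term sum to at most
$$K\log(1+2N_1)+\int_0^{L^*}\log\left(1+\frac{2N_1}u\right)du\le o(N)+2N_1\log\left(e+\frac{eL^*}{2N_1}\right).$$

This proves the bound without its two negative terms, with $\mu-\nu$ to spare at every light step. A character with a heavy step in $[2^i,2^{i+1})$ occurs at least $2^i/\kappa$ times before step $2^{i+1}$, so there are at most $2\kappa$ such characters for each $i$. Thus $O(\kappa\log n)$ characters ever have a heavy step, and they account for $O(\kappa\log n)L^*/K=o(L^*)$ insertions. No character is inserted more often than it occurs, so there are at least $(1-o(1))L^*$ light steps.

Finally, consider the first occurrence of the $i$th distinct character, for $i\ge K+2N_1$. Fewer than $K$ of the earlier characters are in the table, so $L\ge i-K\ge2N_1$. Since $c=1$, (6) bounds the cost by $\lambda h+\nu-\lambda$. This is at least $\lambda$ less than we charged above, which gives the last term. □

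To turn probabilities into bits we use arithmetic coding in short blocks. Our algorithms encode a sequence of *events*. Each event has at most $n+1$ outcomes, whose probabilities are $O(\log n)$-bit rationals, at least $1/(2n^3)$, and determined by the earlier events. We scale these probabilities by $1-1/n$, give probability $1/n$ to an end-of-input outcome, and round down to multiples of $2^{-\lceil5\log n\rceil}$. We then encode each block of $\lceil\log n\rceil$ events with the Shannon–Fano–Elias code [3], which is prefix-free and uses at most $\log(1/p)+2$ bits for a block of probability $p$.

The encoder computes a block's interval exactly, one event at a time, in $O(\log^2n)$ bits. The decoder does the same, reading bits as it needs them to identify each event. The overhead is $O(\delta)$ bits per event, plus $O(\log n)$ bits for the end of the input and for the first $\ell$ characters, which we write in binary. Apart from the summaries, both sides use $o(n^\ell N)$ bits of memory.

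Our first summary is a reservoir sample [16]. Predicting from counts that are updated by random replacement goes back at least to Ryabko's imaginary sliding window [15]. Our sample is so small that a character of frequency $\Theta(1/N)$ is usually absent from it. When such a character is present, however, the number of bits we save is almost the number we spent storing it.

**Theorem 1.** *For constants $\ell\ge0$ and $\lambda>1$, and $\mu$ as in Section 1, there is a Las Vegas $(\lambda,\mu)$-compressor with footprint $(1+o(1))F$ and $g\in O(n^\ell N\log n)$. Its decoder, which does not see its coins, is a $(\lambda,\mu)$-decompressor with footprint $(1+o(1))F$.*

*Proof.* Let $\nu=\mu$, $\theta=\sqrt\delta$, $m=\lambda N/(e\ln2)$ and
$$k=\left\lceil\frac{(1+2\theta)m}{\log(n/N)}\right\rceil=\Theta(N/\log n).$$
Every epoch has $n^2$ steps, except possibly the last one in each context.

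The summary is a multiset of characters, initially empty. For the $L$th insertion we delete each stored element independently with probability $1/L$, then add copies of the inserted character until there are $k$ elements. By induction, the multiset is distributed as $k$ independent uniform samples from the $L$ insertions. If $Z(x)$ is the multiplicity of $x$, we set
$$R(x)=\frac{1-\delta}n+\frac{\delta Z(x)}k .$$

We store the multiset in sorted order, writing each gap plus one in Elias' delta code [4]. By concavity, this takes at most
$$k\log\frac{n+k}k+O(k\log\log n)=(1+o(1))m$$
bits. Queries and updates are done by scanning and shifting this string, with $O(\log n)$ further bits.

To check accuracy, let $v=r(x)/L\in(0,1/K]$, so $Z(x)$ is binomial with parameters $k$ and $v$. Let $G=\log(\delta n/k)=\log(n/N)\pm O(1)$. Then
$$\mathbb E\log\frac1{R(x)}\le\log n-G\Pr[Z(x)\ge1]+O(\delta).$$
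Since $\log n=\lambda\log N+\mu$, accuracy holds whenever $G\Pr[Z(x)\ge1]\ge\lambda\log(Nv)$. We consider three ranges.

- If $kv\le\theta$, then $\Pr[Z(x)\ge1]\ge1-e^{-kv}\ge(1-\theta)kv$. Thus $G\Pr[Z(x)\ge1]\ge(1-O(\theta^2))(1-\theta)(1+2\theta)mv\ge mv$, and (5) applies.
- If $\theta<kv\le\log n$, then $G\Pr[Z(x)\ge1]\ge G\theta/2=\Omega(\sqrt{\log n})$, whereas $\lambda\log(Nv)\le O(\log\log n)$.
- If $kv>\log n$, then $\Pr[Z(x)<kv/2]\le4/\log n$ by Chebyshev's inequality. In this case we have directly $\mathbb E\log\frac1{R(x)}\le\log\frac2{\delta v}+O(1)\le\lambda\log\frac1v$, because $v\le1/K$.

So that the decoder can maintain the same multiset, we encode each deletion as an event in which every character has probability $1/n^2$. The remaining outcome, with probability $1-1/n$, means that the current insertion causes no more deletions. An epoch has at most $k\sum_{L=2}^{n^2}1/L=O(N)$ deletions in expectation, so these events cost $O(N\log n)$ expected bits per epoch and $O(\delta)$ per character.

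In Lemma 1 we have $E=O(N\log n)$, so an epoch $U$ takes at most
$$\bigl(\lambda H_0(U)+\mu+O(\delta)\bigr)|U|+O(N\log n)$$
expected bits. When $|U|=n^2$, the last term is absorbed by $O(\delta)|U|$. Summing over epochs and contexts gives (1). Finally, the decoder is deterministic and always correct, and every $S$ has an encoding no longer than the expected length. □

A deterministic algorithm cannot hide from its input which characters it has kept. Our second summary instead keeps a prefix of every inserted character, with length growing linearly in that character's relative frequency. It combines the use of short fingerprints for approximate membership [2] with a tree that gains one node per insertion, as in LZ78 [17].

**Theorem 2.** *There is an absolute constant $c_0$ such that, for constants $\ell\ge0$ and $\lambda>1$, $\mu$ as in Section 1 and sufficiently large $n$, there is a deterministic $(\lambda,\mu)$-compressor with $g\in O(n^\ell N)$ and footprint at most*
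$$\left(1+c_0\frac{\log^2(2\lambda)}\lambda\right)F .$$

*Proof.* Let $\Delta=2\log(\lambda+2)+2$ and $\nu=\mu-\Delta$, so $N_1=(8(\lambda+2)^2)^{1/\lambda}N$. Let
$$N_2=(2\lambda)^{1/\lambda}N_1,\qquad m=\left\lceil\frac{\lambda N_2}{e\ln2}\right\rceil,\qquad D=\lceil(\Delta+2)N_1\rceil,$$
and let $z=\lceil\log N_1\rceil$ and $b=\lceil\log n\rceil$. We regard a character as its $b$-bit representation followed by infinitely many 0s.

The summary is a forest with $2^z$ roots at level 0, labelled with the $z$-bit strings. After $L\ge1$ insertions, the nodes at level $j$ have distinct labels of length
$$w_j=z+\lceil jm/L\rceil ,$$
and each node's label extends its parent's. The *path* of $x$ consists of the nodes whose labels are prefixes of $x$. To insert $x$, we increment $L$, shorten all labels to their new lengths, and merge nodes that have the same level and label. We then extend the path of $x$ by one new node.

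Shortening and merging neither reduce the depth of a path nor increase the number of leaves. By induction, there are at most $L$ non-root nodes, each of them lies on the path of an inserted character, and the path of $x$ reaches at least level $r(x)$. In particular, the number of non-root leaves is at most the number of distinct characters inserted.

We end an epoch after the first step at which it has $n^2$ characters, or $L\ge\lambda N_1$, or there are at least $D$ non-root leaves. We set
$$R(x)=\frac1{2n}+\frac1{2L}\sum_j\min(1,2^{w_j-b}),$$
where $j$ ranges over the positive levels on the path of $x$, and the second term is omitted when $L=0$. A node at level $j$ lies on the paths of at most $\max(1,2^{b-w_j})$ characters, so $\sum_xR(x)\le1$.

*Accuracy.* At the start of a step, $L<\lambda N_1\le\lambda2^z$. Let $r=r(x)$ and suppose $v=r/L\in(0,1/K]$. If $w_r\le b$, then the node at level $r$ and (5) give
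$$\log\frac1{R(x)}\le\log(2L)+b-z-mv\le\log(4\lambda n)-\lambda\log(N_2v)=\lambda\log\frac1v+\nu .$$
Otherwise, let $j_0\le r$ be the first positive level with $w_{j_0}\ge b$. Then $j_0\le\lceil bL/m\rceil=O(\log n)$ and
$$R(x)\ge\frac{r-j_0+1}{2L}\ge\frac v{2j_0}.$$
Since $v\le1/K$, we again have $\log(1/R(x))\le\lambda\log(1/v)+\nu$.

*Length.* In every epoch $L^*\le\lambda N_1+K$. Since $2\log(e/2)<1$, in Lemma 1 we have
$$E\le2N_1\log\frac{e(\lambda+2)}2+o(N)\le(\Delta-1)N_1 .$$
If an epoch ends with $L^*\ge\lambda N_1$, then the lemma's first negative term cancels $\lambda E$. If it ends with at least $D$ non-root leaves, then $D^*-K-2N_1\ge\Delta N_1-K\ge E$, so the second negative term does. If it has $n^2$ characters, then $\lambda E$ is absorbed by $O(\delta)|U|$. Only the last epoch in each context remains, and it contributes $\lambda E=O(N)$ extra bits. Summing gives (1).

*Footprint.* In the rest of the proof, the hidden constants are absolute. At all times there are at most $2N_1$ roots, $\lambda N_1+K$ other nodes and $D+K$ non-root leaves. We order roots and siblings by their labels and describe the forest's shape with balanced parentheses. This sequence has length $O(\lambda N_1)$ and consists of $O(\Delta N_1)$ runs, two for each leaf. We store the run lengths in Elias' gamma code [4]. A run of length $y$ takes at most $1+2\log y\le1+2\log\lambda+2y/\lambda$ bits, so the shape takes $O(N_1\log^2(2\lambda))$ bits.

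For each non-root node, in preorder, we store the $w_j-w_{j-1}$ bits by which its label extends its parent's. A run of opening parentheses is a downward path ending at a leaf. If it contains $u\ge1$ non-root nodes, then their bit counts telescope to at most $um/L+1$. The labels therefore take at most $m+D+K$ bits.

Updates can be made in place. To shorten the labels we scan in preorder, remembering the first $b$ bits of the current node's old label (the others are 0s), and replace its stored bits with the new ones. At most one run is partly converted at any moment, so the bound on the labels increases by at most 1. The labels at each level are still in non-decreasing order. Hence, while duplicates exist, the shallowest level containing any has two adjacent siblings with equal labels. We merge these by deleting the pair ")(" between them and the second one's stored bits. Merging, adding a node and evaluating $R$ require only scanning and shifting, with $O(\log n)$ further bits.

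Each context thus uses $m+O(N_1\log^2(2\lambda))$ bits. The theorem follows because
$$N_1\le N_2=\bigl(16\lambda(\lambda+2)^2\bigr)^{1/\lambda}N=\left(1+O\left(\frac{\log(2\lambda)}\lambda\right)\right)N . \qquad\square$$

## 4 Lower bounds on footprints

Like Gagie [7] and Gagie and Manzini [10], we begin with periodic strings. Their argument for compressors recovers a period from the bits printed while it is read and the states before and after it. That charges the memory twice, which would lose a factor of 2 here. We charge it only once by turning the compressor into a predictor with the same states.

**Theorem 3.** *For constants $\ell\ge0$ and $\lambda>1$, $\mu$ as in Section 1 and sufficiently large $n$, every Las Vegas $(\lambda,\mu)$-compressor has footprint at least $F-3\lambda n^\ell$, and every $(\lambda,\mu)$-decompressor has footprint at least $F-3\lambda n^\ell-O(\log n)$. Both bounds hold however large $g$ is.*

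*Proof.* Let $d=\lfloor N/e\rfloor-1$ and $T=dn^\ell\ge2\ell$. Choose $W$ uniformly at random from the $n$-ary strings of length $T$, and let $S=W^\rho$ consist of $\rho$ copies of $W$.

Let $\alpha_i$ be the context of position $i$ when $W$ is read cyclically, and let $c_\alpha$ be the number of positions with context $\alpha$. The string $S_\alpha$ has length at most $\rho c_\alpha$ and at most $c_\alpha$ distinct characters, so $H_\ell(S)\le\frac1T\sum_i\log c_{\alpha_i}$. For $i\ne j$, the contexts $\alpha_i$ and $\alpha_j$ lie within $T/2+\ell\le T$ cyclically consecutive positions. Revealing these from left to right shows that $\Pr[\alpha_i=\alpha_j]=n^{-\ell}$. By Jensen's inequality,
$$\mathbb E\,H_\ell(S)\le\log(d+1). \tag{8}$$

Consider a compressor with footprint $M$. Give it a separate random tape for each input position and one for the end of the input, and fix all these tapes. With probability 1, the resulting map $\mathcal A$ is injective on strings of length $\rho T$. Give each such string $V$ probability $2^{-|\mathcal A(V)|}/Y$, where the normalizing constant satisfies $Y\le\rho T\log n+1$ by (4).

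Cut $V$ into $\rho$ blocks of length $T$. What $\mathcal A$ prints after the first $i-1$ blocks depends only on $i$, its state $q$ at that point and the remaining blocks. Therefore, the conditional distribution of the $i$th block given the earlier ones depends only on $i$ and $q$. Call it $Q_{i,q}$. By the chain rule,
$$|\mathcal A(W^\rho)|+\log Y\ge\sum_{i=1}^\rho\log\frac1{\sum_qQ_{i,q}(W)} .$$
The expectation of $\sum_qQ_{i,q}(W)$ is at most $2^Mn^{-T}$. By Jensen's inequality, the right side has expectation at least $\rho(T\log n-M)$. Averaging over the tapes, applying (1) and (8), and letting $\rho\to\infty$, we get
$$T\log n-M\le T\bigl(\lambda\log(d+1)+\mu\bigr).$$
Consequently,
$$M\ge\lambda T\log\frac N{d+1}\ge\frac\lambda{\ln2}\left(\frac Ne-2\right)n^\ell\ge F-3\lambda n^\ell .$$

Now run a decompressor with footprint $M$ on a shortest encoding of $W^\rho$. Let $q$ be its state once it has printed $i-1$ copies of $W$, and let $B_i$ be the bits it then reads until it has printed the next copy. For fixed $i$, the pair $(q,B_i)$ determines $W$. Applying (4) for each $q$ gives $\sum_W2^{-|B_i|}\le2^M(T\log n+1)$. By Jensen's inequality,
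$$\mathbb E|B_i|\ge T\log n-M-\log(T\log n+1).$$
We sum over $i$ and finish as before. □

Against a deterministic compressor, an adversary can fix a distribution $P$ and then always present the character that the current state handles worst relative to $P$. When $\ell=0$, it follows that some state must be good for all characters simultaneously, rather than on average. We compare the volume of all distributions with the volume that one state can serve in this sense.

When $\ell\ge1$, the adversary's choices also determine the contexts, and different states could be good for different contexts. We use a potential function to find such states only a few steps away from a single one. The proof begins with the generalized Kraft inequality of Ziv and Lempel [17]; Merhav [12] gives a closely related spectral form.

**Theorem 4.** *For constants $\ell\ge0$ and $\lambda>1$, and $\mu$ as in Section 1, every deterministic $(\lambda,\mu)$-compressor has footprint at least*
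$$(1-o(1))\,\frac{\Gamma(\lambda+1)^{1/\lambda}}{\ln2}\,n^\ell N=\left(\frac e\lambda\Gamma(\lambda+1)^{1/\lambda}-o(1)\right)F ,$$
*however large $g$ is.*

*Proof.* Let the footprint be $M$. For a reachable state $q$ and a string $W$, let $qW$ be the state reached by reading $W$ from $q$, and let $\mathrm{out}(q,W)$ be the number of bits printed on the way. Write $\alpha\circ x$ for the last $\ell$ characters of $\alpha x$. As before, $\delta=1/\lceil\log n\rceil$.

*A predictor.* By losslessness, two strings cannot lead from $q$ to the same state while producing the same output. Applying (4) for each final state gives $\sum_{|W|=t}2^{-\mathrm{out}(q,W)}\le2^M(t\log n+1)$. Hence
$$Y(q)=\sum_W2^{-\mathrm{out}(q,W)-\delta|W|},$$
summed over all finite strings, is finite and at least 1. Define
$$Q_q(x)=2^{-\mathrm{out}(q,x)-\delta}\,\frac{Y(qx)}{Y(q)} .$$
Then $\sum_xQ_q(x)=(Y(q)-1)/Y(q)<1$. These numbers depend only on the compressor.

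*Designs.* Let $A=\Gamma(\lambda+1)^{1/\lambda}N$ and $d=\lfloor A/\lambda\rfloor$. A *design* specifies a character $x_{\alpha,i}$ and a real $y_{\alpha,i}\ge0$ for each context $\alpha$ and each $i\in\{1,\ldots,d\}$, subject to two conditions:

- for every $\alpha$, we have $\sum_iy_{\alpha,i}^{1/\lambda}\le1$;
- the characters are *balanced*, meaning that every context equals $\alpha\circ x_{\alpha,i}$ for exactly $d$ pairs $(\alpha,i)$.

We measure sets of designs using counting measure on the characters and Lebesgue measure on the reals.

If $\ell=0$, every choice of characters is balanced. If $\ell\ge1$, balance means that, for each $(\ell-1)$-tuple $\beta$, the $nd$ characters assigned to contexts ending in $\beta$ include each character exactly $d$ times. The number of ways to choose them is the largest of at most $\binom{nd+n}n\le(e(d+1))^n$ multinomial coefficients that sum to $n^{nd}$. By Dirichlet's integral, the allowed reals for one context have volume $\Gamma(\lambda+1)^d/\Gamma(\lambda d+1)$. In both cases, therefore, the set of all designs has measure at least
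$$\left(\frac{n^d\,\Gamma(\lambda+1)^d}{e(d+1)\,\Gamma(\lambda d+1)}\right)^{n^\ell}. \tag{9}$$

*A potential.* Fix a design and let
$$P(x\mid\alpha)=\frac\delta n+(1-\delta)\sum_{i\,:\,x_{\alpha,i}=x}y_{\alpha,i}^{1/\lambda},$$
so that $\sum_xP(x\mid\alpha)\le1$. A *situation* is a pair $\sigma=(q,\alpha)$ such that some input $U$ ending in $\alpha$ leaves the compressor in state $q$. Reading $x$ leads to the situation $\sigma x=(qx,\alpha\circ x)$, and we give this move the weight
$$\eta(\sigma,x)=\log\frac1{Q_q(x)}-\lambda\log\frac1{P(x\mid\alpha)}-\mu-\delta .$$
For large $n$, every weight is at least $-(\lambda+1)\log n$.

The total weight of reading $W$ from $\sigma$ telescopes to
$$\mathrm{out}(q,W)+\log\frac{Y(q)}{Y(qW)}-\lambda\sum\log\frac1P-\mu|W| ,$$
where the sum is over the characters of $W$ in their contexts. Applying (1) and (2) to $UW$ bounds this by
$$\log Y(q)+\bigl(\lambda\log(n/\delta)+\mu\bigr)|U|+g ,$$
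which does not depend on $W$. Thus the supremum $\Phi(\sigma)$ of the total weight over all $W$ is finite, and
$$\eta(\sigma,x)\le\Phi(\sigma)-\Phi(\sigma x). \tag{10}$$
There are finitely many situations, so we can subtract a constant from $\Phi$ to make its minimum 0. This preserves (10). Let the minimum be attained at $\sigma_0$, whose state is $q_0$.

For $j\ge\ell$, let $\phi_j(\alpha)$ be the minimum of $\Phi(\sigma_0W)$ over the strings $W$ that end in $\alpha$ and have $\ell\le|W|\le j$. Taking $W=\alpha$ and using (10) gives
$$0\le\phi_{j+1}(\alpha)\le\phi_j(\alpha)\le C,\qquad\text{where }C=\ell(\lambda+1)\log n .$$
By telescoping, some $j$ with $\ell\le j\le\ell+\lceil C/\delta\rceil=O(\log^2n)$ satisfies
$$\sum_\alpha\bigl(\phi_j(\alpha)-\phi_{j+1}(\alpha)\bigr)\le\delta n^\ell .$$
Fix this $j$. Round $\phi_j$ up and $\phi_{j+1}$ down to multiples of $\delta$, obtaining $\psi$ and $\psi'$ with
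$$\sum_\alpha\bigl(\psi(\alpha)-\psi'(\alpha)\bigr)\le3\delta n^\ell . \tag{11}$$

Let $W_\alpha$ attain $\phi_j(\alpha)$, and let $q_\alpha=q_0W_\alpha$. For any $x$, the string $W_\alpha x$ ends in $\alpha\circ x$ and has length at most $j+1$. So (10) gives $\eta(\sigma_0W_\alpha,x)\le\psi(\alpha)-\psi'(\alpha\circ x)$. Taking $x=x_{\alpha,i}$ and writing $\mu'=\mu+\delta-\lambda\log(1-\delta)=\mu+O(\delta)$, we obtain
$$y_{\alpha,i}\le Q_{q_\alpha}(x_{\alpha,i})\;2^{\mu'+\psi(\alpha)-\psi'(\alpha\circ x_{\alpha,i})}\qquad\text{for all }\alpha\text{ and }i. \tag{12}$$

*Counting.* Call $(q_0,(W_\alpha)_\alpha,\psi,\psi')$ a *certificate* for the design. Each $W_\alpha$ has $O(\log^2n)$ characters, and each entry of $\psi$ and $\psi'$ has $O(\log^2n)$ possible values. So at most $2^{M+O(n^\ell\log^3n)}$ certificates arise.

Fix one of them and a balanced choice of characters. The reals satisfying (12) form a box. By balance and (11),
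$$\sum_{\alpha,i}\bigl(\psi(\alpha)-\psi'(\alpha\circ x_{\alpha,i})\bigr)=d\sum_\alpha\bigl(\psi(\alpha)-\psi'(\alpha)\bigr)\le3\delta dn^\ell ,$$
so the box has volume at most $2^{(\mu'+3\delta)dn^\ell}\prod_{\alpha,i}Q_{q_\alpha}(x_{\alpha,i})$. These products sum to at most 1 over all choices of characters. Hence the designs with a given certificate lie in a set of measure at most $2^{(\mu'+3\delta)dn^\ell}$.

Every design has a certificate. Comparing with (9) and using $A^\lambda=\Gamma(\lambda+1)\,n/2^\mu$, we get
$$\frac M{n^\ell}\ge\log\frac{A^{\lambda d}}{\Gamma(\lambda d+1)}-O(\delta d+\log^3n).$$
Since $A-\lambda<\lambda d\le A$, Stirling's formula shows that the first term is at least $A/\ln2-O(\log n)$. Since $N=n^{\Omega(1)}$, all the error terms are $o(A)$. Therefore $M\ge(1-o(1))\,n^\ell A/\ln2$. □
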